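# A Toss-Up under Ambiguity: When Is One Fair Coin Enough?

Claude

*Autonomous unpublished manuscript*

## Abstract

Delage, Kuhn and Wiesemann proved that, on a non-atomic ambiguous probability space with a maximally ambiguous random variable, every ambiguity averse monetary risk measure with the Lebesgue property strictly prefers a randomization of some two positions to both of them. We prove this theorem in a few lines from the axioms, by splitting one event of known probability in two and tossing a fair coin. No representation theorem, stochastic dominance result or induction is needed. On non-atomic spaces, the same idea gives two refinements. If the Lebesgue property is kept, any ambiguity set with at least two elements suffices. If maximal ambiguity is kept and the Lebesgue property is dropped, the only exception is the worst-case loss, up to an additive constant.

**Keywords:** ambiguity aversion; risk measures; randomized decisions; Ellsberg urn; distributionally robust optimization

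## 1 Introduction

How much randomness does it take to outwit an urn of unknown composition? Does a more cautious player need a die with more faces? Raiffa (1961) observed that a fair coin turns a bet on the two-color urn of Ellsberg (1961) into a lottery with known odds. Yet a cautious player may find an even chance of a penalty just as bad as the penalty itself, in which case she gains nothing from the coin. Delage et al. (2019) overcome this obstacle by adding colors to the urn until the chance of a penalty is small enough. The following example suggests another remedy.

**Example 1 (The Occasional Urn Game).** *An urn holds red and blue balls in unknown proportions. A player calls a color and loses one dollar if a ball of that color is drawn. She uses the worst-case conditional value-at-risk at level 50%, under which a loss of one dollar with known probability $p$ has risk $\min\{2p,1\}$. Either call has risk $1$. A call made by a fair coin loses with probability $1/2$ and therefore also has risk $1$.*

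*Now suppose that the penalty is collected only on an event that is known to have probability $1/2$. Either call loses with probability $1/2$ in the worst case and still has risk $1$. The coin, however, loses with probability exactly $1/4$, and the risk drops to $1/2$.*

In general, if the penalty is collected with probability $p$, the coin lowers the worst-case chance of a loss from $p$ to $p/2$. We only need one $p$ at which the player values this reduction. If her risk measure is monetary and continuous, such a $p$ exists because repeated halving leads from a sure loss to no loss. This is the entire argument.

We make three contributions. Each concerns ambiguity averse monetary risk measures on an ambiguous probability space that is non-atomic, meaning that one random variable is uniform under all measures in the ambiguity set.

1. We give a direct proof of the main theorem of Delage et al. (2019, Theorem 13).[^1] It states that if there is a maximally ambiguous random variable, every such risk measure with the Lebesgue property benefits from randomization in some decision problem.
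2. We show that the conclusion persists, under the Lebesgue property, whenever the ambiguity set is not a singleton.
3. We drop the Lebesgue property and determine all exceptions, provided that some event has probability one under one measure in the ambiguity set and probability zero under another.

Section 2 reviews earlier work. Section 3 contains the definitions and the complete proof of the main theorem. Section 4 states the two refinements, which are proved in the appendix. Section 5 compares our proof with the original one, and Section 6 concludes.

[^1]: Numbered references to this paper follow its manuscript version of May 4, 2018.

## 2 A Review of Related Literature

Hedging two complementary ambiguous bets with a fair coin is the idea of Raiffa (1961). A weak preference for such hedges is an axiom in Schmeidler (1989) and Gilboa and Schmeidler (1989), and Dean and Ortoleva (2017) study hedging without expected utility on objective lotteries. Whether decision makers regard a coin toss as an effective hedge is examined theoretically by Saito (2015) and experimentally by Kuzmics et al. (2023).

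The closest work is Delage et al. (2019), to whom the framework and the main theorem are due. We also borrow their idea of sending the probability of a loss to zero and appealing to the Lebesgue property, a notion they adapt from Jouini et al. (2006). What we add is to confine Raiffa's hedge to an event of known probability and to select that probability by halving.

Later work in optimization studies the value and computation of randomized strategies in mixed-integer programming (Delage and Saif 2022), network interdiction (Sadana and Delage 2023) and pricing (Guan and Mišić 2023). We know of no earlier proof of the general theorem other than the original one.

## 3 Randomization under Complete Ambiguity

An *ambiguous probability space* $(\Omega_0,\mathcal F_0,\mathcal P_0)$ is a measurable space with a nonempty set $\mathcal P_0$ of probability measures. A *position* is a bounded measurable function $X:\Omega_0\to\mathbb R$, interpreted as a revenue. We write $\mathcal D(X)$ for the set of distributions that $X$ has under the measures in $\mathcal P_0$, and we call $X$ *unambiguous* if $\mathcal D(X)$ is a singleton.

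**Definition 1 (Non-Atomicity).** *The space is non-atomic if some random variable $U_0$ is uniformly distributed on $[0,1]$ under every measure in $\mathcal P_0$.*

After changing $U_0$ on a set that is null under all these measures, we may assume that $0<U_0<1$ everywhere.

**Definition 2 (Complete Ambiguity).** *An event $A$ is completely ambiguous if $\mathbb P(A)=1$ and $\mathbb Q(A)=0$ for some $\mathbb P,\mathbb Q\in\mathcal P_0$.*

Delage et al. (2019) assume that there is a *maximally ambiguous* random variable $V$, that is, one whose possible distributions are all distributions with bounded support. These include the point masses at $1$ and at $0$, so the event $\{V=1\}$ is completely ambiguous.

**Definition 3 (Ambiguity Averse Monetary Risk Measure).** *A real-valued functional $\rho_0$ on positions is an ambiguity averse monetary risk measure if it has the following properties.*

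- **Monotonicity:** *$\rho_0(X)\le\rho_0(Y)$ whenever $X\ge Y$ almost surely under every measure in $\mathcal P_0$.*
- **Translation invariance:** *$\rho_0(X+c)=\rho_0(X)-c$ for all $c\in\mathbb R$.*
- **Ambiguity aversion:** *$\rho_0(X)\le\rho_0(Y)$ whenever $\mathcal D(X)\subseteq\mathcal D(Y)$.*

**Definition 4 (Lebesgue Property).** *The risk measure $\rho_0$ has the Lebesgue property if $\rho_0(X_k)\to\rho_0(X)$ whenever $X,X_1,X_2,\ldots$ are uniformly bounded unambiguous positions and the distribution of $X_k$ converges weakly to that of $X$.*

Randomized positions are bounded measurable functions on $\Omega_0\times[0,1]$. This space carries the ambiguity set $\mathcal P=\{\mathbb M\times\mathbb U:\mathbb M\in\mathcal P_0\}$, where $\mathbb U$ is the uniform distribution. Positions on $\Omega_0$ are identified with functions that ignore the second coordinate. For two such positions and $\theta\in[0,1]$, set

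$$
(X\oplus_\theta Y)(\omega_0,u)=\begin{cases}X(\omega_0)&\text{if }u\le\theta,\\ Y(\omega_0)&\text{if }u>\theta.\end{cases}
$$

Throughout, $\rho$ is any extension of $\rho_0$ to randomized positions that satisfies ambiguity aversion with respect to $\mathcal P$. The extension used by Delage et al. (2019) has this property by definition.[^2]

[^2]: An extension always exists: take $\rho(Z)=\sup\{\rho_0(X):\mathcal D(X)\subseteq\mathcal D(Z)\}$. The supremum includes $X=F^{-1}(U_0)$, where $F^{-1}$ is the quantile function of any $F\in\mathcal D(Z)$, and it is finite by monotonicity. It is nondecreasing in $\mathcal D(Z)$, and it extends $\rho_0$ by ambiguity aversion.

**Definition 5 (Randomization-Receptiveness).** *The risk measure $\rho_0$ is randomization-receptive if $\rho(X\oplus_\theta Y)<\min\{\rho_0(X),\rho_0(Y)\}$ for some positions $X,Y$ and some $\theta\in[0,1]$. Otherwise it is randomization-proof.*

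We can now state and prove the main theorem.

**Theorem 1.** *Let $(\Omega_0,\mathcal F_0,\mathcal P_0)$ be non-atomic and contain a completely ambiguous event, as it does when there is a maximally ambiguous random variable. Then every ambiguity averse monetary risk measure with the Lebesgue property is randomization-receptive, and one may take $\theta=1/2$.*

*Proof.* Let $g(p)=\rho_0(-\mathbf 1_{\{U_0\le p\}})$ be the risk of losing one unit with known probability $p$. Translation invariance gives $g(1)=g(0)+1$, and the Lebesgue property gives $g(2^{-n})\to g(0)$. The sequence $g(1),g(1/2),g(1/4),\ldots$ must therefore decrease at some step, so we can fix $p$ with $g(p/2)<g(p)$.

Take $A,\mathbb P,\mathbb Q$ as in Definition 2, put $B=\{U_0\le p\}$, and define

$$
X=-\mathbf 1_{B\cap A},\qquad Y=-\mathbf 1_{B\setminus A}.
$$

Both $X$ under $\mathbb P$ and $Y$ under $\mathbb Q$ have the distribution of the unambiguous position $-\mathbf 1_B$. By ambiguity aversion, $\rho_0(X)\ge g(p)$ and $\rho_0(Y)\ge g(p)$.

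Under every $\mathbb M\times\mathbb U\in\mathcal P$, the position $X\oplus_{1/2}Y$ equals $-1$ with probability

$$
\tfrac12\,\mathbb M(B\cap A)+\tfrac12\,\mathbb M(B\setminus A)=p/2
$$

and equals $0$ otherwise. Its only distribution is thus that of $-\mathbf 1_{\{U_0\le p/2\}}$, and ambiguity aversion yields

$$
\rho(X\oplus_{1/2}Y)\le g(p/2)<g(p)\le\min\{\rho_0(X),\rho_0(Y)\}.\qquad\square
$$

**Remark 1 (Strength of the Statement).** Theorem 1 contains Theorem 13 of Delage et al. (2019). They impose a further axiom, called ambiguity monotonicity, and they require the Lebesgue property without a uniform bound. Their risk measures are also defined on a larger domain, namely all random variables that are essentially bounded under each measure in $\mathcal P_0$. The restriction of any such risk measure to bounded positions satisfies Definitions 3 and 4.

**Remark 2 (Bounded Positions).** If a maximally ambiguous $V$ lies in the domain of $\rho_0$, ambiguity aversion forces $\rho_0(V)\ge\rho_0(-n)=\rho_0(0)+n$ for all $n$. The original statement should therefore be read as allowing infinite risk for such variables or as leaving them out of the domain. Our proof covers both readings, since it evaluates only positions with values in $\{-1,0\}$. Our hypotheses hold, for example, for the worst-case expected loss on $\Omega_0=(0,1)\times\mathbb R$ with $\mathcal P_0=\{\mathbb U\times\mu:\mu\text{ has bounded support}\}$.

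## 4 Randomization under Weaker Assumptions

Apart from non-atomicity, Theorem 1 makes one assumption about the ambiguity set and one about continuity. We relax each while keeping the other. First, the slightest ambiguity is enough.

**Theorem 2 (Arbitrary Ambiguity Sets).** *Let $(\Omega_0,\mathcal F_0,\mathcal P_0)$ be non-atomic and let $\mathcal P_0$ have at least two elements. Then every ambiguity averse monetary risk measure with the Lebesgue property is randomization-receptive, and one may take $\theta=1/2$.*

The proof, given in the appendix, again splits an event of known probability. It then enlarges each piece by an event of known probability, so that the coin acts at a level where the risk measure is sensitive. The assumption on $\mathcal P_0$ cannot be weakened, because the expected loss under a single measure is randomization-proof.

Next we drop continuity. Define the *worst-case loss* of a position by

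$$
m(X)=\sup_{\mathbb M\in\mathcal P_0}\ \operatorname{ess\,sup}_{\mathbb M}(-X).
$$

**Theorem 3 (Randomization-Proof Risk Measures).** *Let $(\Omega_0,\mathcal F_0,\mathcal P_0)$ be non-atomic and contain a completely ambiguous event. An ambiguity averse monetary risk measure $\rho_0$ is randomization-proof if and only if $\rho_0(X)=\rho_0(0)+m(X)$ for every bounded position $X$.*

This proof is also in the appendix. The idea is that a decision maker who never gains from halving the probability of a loss must treat every possible loss as certain.

## 5 A Remark about the Rainbow Urn

The original proof uses an urn with $K$ colors. It evaluates the $K$ pure bets through a worst-case representation of $\rho_0$ (Delage et al. 2019, Theorem 12) and a stochastic dominance result of Bäuerle and Müller (2006). It evaluates their uniform mixture through an extension formula (Delage et al. 2019, Proposition 4) and lets $K$ grow. Finally, it passes from $K$ bets to two by a recursion in which partial mixtures are replaced with pure positions. The proof of Theorem 1 needs none of these three auxiliary results. It also needs no recursion, since it has only two bets from the outset.

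Avoiding the recursion has a further benefit. A pure position that matches a partial mixture under each measure is easy to construct if $U_0$ is independent of $V$. The hypotheses do not include this independence, however, and without it such a position may not exist.

**Example 2 (A Mixture without a Pure Counterpart).** *Let $U_0,V$ be the coordinates on $(0,1)\times\mathbb R$, and let $\mathcal P_0$ consist of all Borel probability measures under which $U_0$ is uniform and $V$ has bounded support. Suppose $V$ determines one of $K\ge3$ colors. A fair mixture of the bets on two colors loses with probability $\frac12\mathbb M(V\in C)$, where $C$ is a nonempty proper Borel subset of $\mathbb R$. No event $E$ has this probability under every $\mathbb M\in\mathcal P_0$.*

*Indeed, fix $v\in C$ and $w\notin C$. The measure under which $V=v$ shows that $S=\{u:(u,v)\in E\}$ must have length $1/2$. Now let $\mathbb M$ be the measure under which $V=v$ if $U_0\in S$ and $V=w$ otherwise. Then $\mathbb M(E)\ge1/2$, whereas $\frac12\mathbb M(V\in C)=1/4$.*

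Our proofs allow arbitrary dependence between $U_0$ and the ambiguous event.

## 6 Conclusion

The main theorem of Delage et al. (2019) follows from two observations. A fair coin can halve the worst-case probability of a loss, and a continuous monetary risk measure must reward some halving. Like the original result, ours construct a decision problem to suit the risk measure. They do not determine whether randomization helps on a prescribed feasible set, a question that depends on the structure of the application.

## A Proofs: Randomization under Weaker Assumptions

**Proof of Theorem 2.** Define $g$ as in the proof of Theorem 1. It is continuous on $[0,1]$ by the Lebesgue property, and $g(1)=g(0)+1$. Hence

$$
t=\max\{p\in[0,1]:g(p)\le g(0)+1/2\}
$$

lies in $(0,1)$, and $g(p)>g(t)$ for all $p\in(t,1]$.

Choose $\mathbb P,\mathbb Q\in\mathcal P_0$ and an event $A$ with $\mathbb P(A)>\mathbb Q(A)$. Partition $(0,1]$ into finitely many intervals of equal length $\ell\le\min\{t,1-t\}$. For at least one of these intervals $I$, the event $B=\{U_0\in I\}$ satisfies $\mathbb P(B\cap A)>\mathbb Q(B\cap A)$. Write these two probabilities as $a+\delta$ and $a-\delta$, where $a\in[0,\ell]$ and $\delta>0$.

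Both $t-a$ and $t-\ell+a$ lie in $[0,1-\ell]$. We can therefore choose Borel sets $J,J'\subseteq(0,1]\setminus I$, not necessarily disjoint, with these respective lengths. Put

$$
E=(B\cap A)\cup\{U_0\in J\},\qquad E'=(B\setminus A)\cup\{U_0\in J'\}.
$$

Each union is disjoint, so

$$
\mathbb P(E)=\mathbb Q(E')=t+\delta
\qquad\text{and}\qquad
\mathbb M(E)+\mathbb M(E')=2t\quad\text{for all }\mathbb M\in\mathcal P_0.
$$

Let $X=-\mathbf 1_E$ and $Y=-\mathbf 1_{E'}$. Each loses with probability $t+\delta$ under some measure, while their fair mixture loses with probability $t$ under every measure. Ambiguity aversion gives

$$
\rho(X\oplus_{1/2}Y)\le g(t)<g(t+\delta)\le\min\{\rho_0(X),\rho_0(Y)\}.\qquad\square
$$

**Proof of Theorem 3.** By subtracting a constant from $\rho_0$ and $\rho$, we may assume that $\rho_0(0)=0$.

*Step 1 (Necessity).* Let $\rho_0$ be randomization-proof and let $Z$ be a position. Since $Z\ge-m(Z)$ almost surely under every measure, we have $\rho_0(Z)\le m(Z)$.

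For the reverse inequality, fix $s<m(Z)$ and choose $\mathbb M\in\mathcal P_0$ with $q=\mathbb M(Z<-s)>0$. Pick $b>-s$ with $Z\le b$ everywhere. For an event $E$, let $L_E$ equal $-s$ on $E$ and $b$ elsewhere. The function $h(p)=\rho_0(L_{\{U_0\le p\}})$ is nondecreasing by monotonicity, and $h(1)=s$.

Let $A$ be completely ambiguous, let $p\in[0,1]$, and put $B=\{U_0\le p\}$. Each of $L_{B\cap A}$ and $L_{B\setminus A}$ has the distribution of the unambiguous position $L_B$ under some measure. Their fair mixture has the distribution of $L_{\{U_0\le p/2\}}$ under every measure. Ambiguity aversion and randomization-proofness thus give

$$
h(p/2)\ge\rho(L_{B\cap A}\oplus_{1/2}L_{B\setminus A})\ge\min\{\rho_0(L_{B\cap A}),\rho_0(L_{B\setminus A})\}\ge h(p).
$$

Choose $n$ with $2^{-n}\le q$. Then

$$
\rho_0(Z)\ge\rho_0(L_{\{Z<-s\}})\ge h(q)\ge h(2^{-n})\ge h(1)=s,
$$

where the first inequality uses $Z\le L_{\{Z<-s\}}$ and the second uses ambiguity aversion. Letting $s\uparrow m(Z)$ shows that $\rho_0(Z)=m(Z)$.

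*Step 2 (Sufficiency).* Let $\rho_0=m$ and consider a mixture $X\oplus_\theta Y$. Suppose first that $\theta>0$. Fix $s<m(X)$ and choose $\mathbb M\in\mathcal P_0$ with $\mathbb M(X<-s)>0$. The distribution $F$ of the mixture under $\mathbb M\times\mathbb U$ gives positive mass to $(-\infty,-s)$. The bounded position $W=F^{-1}(U_0)$ has distribution $F$ under every measure in $\mathcal P_0$, so ambiguity aversion yields

$$
\rho(X\oplus_\theta Y)\ge\rho_0(W)=m(W)>s.
$$

Letting $s\uparrow m(X)$ gives $\rho(X\oplus_\theta Y)\ge\rho_0(X)$. If $\theta=0$, the mixture has the same distributions as $Y$, and its risk is $\rho_0(Y)$. Hence $\rho_0$ is randomization-proof. $\square$
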